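# Universal Decision Encoders for Contextual Bandits: Width $2(d+1)(d'+1)$ Suffices and Is Optimal over $d$-Dimensional Decision Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual decision models often score a decision $x$ in a context $\theta$ by an inner product $g(\theta)^\top p(x)$, whose width the user must choose. No finite width approximates all continuous rewards. We show that a finite width does reproduce their decisions. Call a continuous encoder $p$ *universal* if, for every continuous reward on a compact $d'$-dimensional context set, every closed feasible set and every $\varepsilon>0$, some neural network $g$ makes every maximizer of the score $\varepsilon$-optimal in every context.

Every compact decision set of dimension $d\ge1$ has a universal encoder of width $2(d+1)(d'+1)$, and some need exactly this width. On compact subsets of $\mathbb R^d$, an explicit formula in $2(d+1)$ Gaussian process paths gives such an encoder almost surely. On convex bodies the width is optimal within a factor of two. For continuously differentiable encoders, this holds even without feasibility constraints.

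These results follow from a sharp embedding theorem: every compact metric space of dimension $d$ embeds in $\mathbb R^{2k(d+1)}$ so that any $k$ points span a face of the convex hull. The method also gives the bound $3kd+2k$ in Perles' problem on neighborly manifolds. This improves the Kalai–Wigderson bound $2k(k-1)d$ for $k\ge4$ and settles the order of growth. Our results concern representation and do not give learning rates.

## 1 Introduction

Recommendation, treatment planning and pricing all require a decision to be chosen after a context is observed. A common design encodes the context and the decision separately and scores the pair by an inner product [1, 2]. In the neural network-accompanied Gaussian process (NN-AGP) model of Zhang et al. [1], the score is $g(\theta)^\top p(x)$, where $g$ is a neural network and $p$ is an $m$-output Gaussian process (GP). The width $m$ is left to the user. Their experiments succeed on rewards that are not of this form, and they suggest a width that depends only on the decision dimension $d$ and the context dimension $d'$.

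They point to tensor-product approximation as a way to analyze such rewards, but it cannot justify a width that depends on the dimensions alone. Every matrix $(g(\theta_j)^\top p(x_i))_{ij}$ has rank at most $m$, whereas a continuous reward can produce an identity matrix of any order. A decision maker, however, only needs the model to identify good decisions. We therefore ask whether one encoder of finite width can do this for every reward, and how wide it must be.

**Contribution.** We answer this question under a criterion that is uniform over contexts, as is appropriate when the context sequence is arbitrary. We also allow $s$ decisions to be selected at once. Our results are as follows:

1. We prove that an encoder on an infinite compact decision set is universal if and only if it is $(d'+s)$-neighborly, a property of its convex hull (**Proposition 1**).

2. We construct a universal encoder of width $2(d+1)(d'+s)$ on every compact decision set of dimension $d$ (**Theorem 1**). For $d\ge1$, this width is exactly optimal on sufficiently large sets of sparse allocations, and optimal within a factor of two on convex bodies (**Theorem 2**).

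3. We embed the $d$-dimensional cube smoothly in $\mathbb R^{3kd+2k}$ so that any $k$ points are the exact contact set of a supporting hyperplane (**Theorem 3**). Hence the dimension in Perles' problem is $\Theta(kd)$.

### 1.1 Related work

The regret bounds in [1, 2] assume that the reward has an inner-product form. Approximation of general functions by dual encoders is studied in [3], where the error includes a truncation term that depends on the width. For retrieval from a finite collection, Weller et al. [4] relate the width to sign rank. When item vectors can be assigned freely, cyclic polytopes [6] realize all top-$s$ sets in width $2s$ [5]. This is the case $d=d'=0$ of our formula. The link between neighborliness and uniqueness of sparse nonnegative solutions appears in [7].

Perles asked in 1982 for the least dimension that contains a $k$-neighborly $d$-manifold; see [8]. The known lower bounds have order $kd$, and Vassiliev [9] proved topological bounds for a stable variant. The best general upper bound that we know is $2k(k-1)d$, due to Kalai and Wigderson [8]. The weaker requirement that any $k$ image points be linearly independent is the subject of $k$-regular maps [10, 11]. Generic maps achieve independence, but genericity does not give convex position.

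We borrow from [8] the use of sums of squared univariate polynomials. Replacing linear projections by nonlinear ones is suggested by Kolmogorov's superposition theorem and its extensions [12, 13, 14], which use $2d+1$ inner functions. We attach a separate weight function to each projection, so that $d+1$ projections suffice for our purpose. Our category argument follows the classical embedding theorem of dimension theory [15]. The exact lower bound adapts the van Kampen–Flores obstruction for joins [16, 17].

## 2 Main procedure

Let the decision set $\mathcal X$ be a compact metric space, and let the context set $\Theta$ be a compact subset of some Euclidean space. Dimension means covering dimension: $\dim Y\le n$ if $Y$ has finite open covers by arbitrarily small sets, with each point in at most $n+1$ of them. Compact subsets of $\mathbb R^n$ and $n$-dimensional polyhedra satisfy this condition.

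A task consists of a continuous reward $f:\mathcal X\times\Theta\to\mathbb R$ and a closed feasible set $A\subseteq\mathcal X$ with at least $s$ points. A *slate* is a set $B\subseteq A$ of $s$ decisions. Its reward and regret are

$$
f(B;\theta)=\sum_{x\in B}f(x;\theta),\qquad r_f(B;\theta)=\sup_{B'}f(B';\theta)-f(B;\theta),
$$

where the supremum is over slates. The setting of [1] has $s=1$ and $A=\mathcal X$. An *encoder* of width $m$ is a continuous map $p:\mathcal X\to\mathbb R^m$.

**Definition 1.** *An encoder $p$ is $(d',s)$-universal if, for every task with $\dim\Theta\le d'$ and every $\varepsilon>0$, there is a ReLU network $g:\Theta\to\mathbb R^m$ such that $\hat f(x;\theta)=g(\theta)^\top p(x)$ satisfies*

$$
r_f(B;\theta)\le r_{\hat f}(B;\theta)+\varepsilon\qquad\text{for all slates }B\text{ and all }\theta\in\Theta. \tag{1}
$$

The network may depend on the task and on $\varepsilon$, while the encoder is fixed. By (1), along any sequence of $T$ contexts and decisions, the true cumulative regret exceeds the cumulative regret under the model by at most $\varepsilon T$.

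For a finitely supported measure $\mu$, write $\mu(h)=\sum_x\mu(x)h(x)$.

**Definition 2.** *An encoder $p$ is $k$-neighborly if $\mu(p)=\nu(p)$ implies $\mu=\nu$ whenever $\mu,\nu$ are finitely supported probability measures and $\mu$ has at most $k$ atoms.*

Such an encoder is injective, and the images of any $k$ decisions span a face of $\operatorname{conv}p(\mathcal X)$. The face need not be exposed by a hyperplane. We treat that stronger requirement in Section 3.4.

**Proposition 1.** *Let $d'\ge0$, $s\ge1$ and $k=d'+s$. If $\mathcal X$ is infinite, the following are equivalent.*

*(a) The encoder $p$ is $(d',s)$-universal.*

*(b) For every task with $\Theta=[0,1]^{d'}$ and $A$ finite, there is a continuous $g$ such that, in every context, every slate of maximal score has regret less than $1$.*

*(c) The encoder $p$ is $k$-neighborly.*

*The implication from (c) to (a) also holds for finite $\mathcal X$.*

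The number $d'+s$ comes from ties. As a $d'$-dimensional context varies, $d'+1$ decisions can be forced to tie for the last place in the slate. The model must rank these and the other $s-1$ members above all bad decisions at once.

It remains to build a narrow neighborly encoder. Given continuous functions $\ell_0,\dots,\ell_d$ and positive continuous functions $\phi_0,\dots,\phi_d$, define

$$
p=\frac1{\phi_0}\left(\big(\phi_j\ell_j^{\,i}\big)_{0\le j\le d,\ 0\le i\le 2k-1,\ (j,i)\ne(0,0)},\ \ \sum_{j=0}^d\phi_j\ell_j^{\,2k}\right). \tag{2}
$$

This encoder has $2k(d+1)$ coordinates. **Algorithm 1** chooses its ingredients at random.

---

**Algorithm 1** GP moment encoder

**Input:** A compact set $\mathcal X\subset\mathbb R^n$, integers $d$ and $k$, and a GP prior;

1. Draw independent paths $\ell_0,\dots,\ell_d,\zeta_0,\dots,\zeta_d$ from the prior;
2. Find the least integer $M\ge0$ such that every $\phi_j=M+\zeta_j$ is positive on $\mathcal X$;
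3. Return the encoder (2).

---

## 3 Representation properties

### 3.1 Specification of the encoder

We call a tuple $(\phi_j,\ell_j)_{j=0}^d$ *separating* if the only finitely supported signed measure $\lambda$ satisfying

$$
\sum_{x:\ \ell_j(x)=t}\lambda(x)\phi_j(x)=0\qquad\text{for all }j\text{ and all }t\in\mathbb R \tag{3}
$$

is $\lambda=0$. This condition does not involve $k$.

**Proposition 2.** *If the tuple is separating and every $\phi_j$ is positive, then (2) is $k$-neighborly, for every $k\ge1$.*

A parameter count explains why $d+1$ pairs suffice. Up to scaling, a signed measure with $L$ atoms has $L(d+1)-1$ parameters. If $\ell_j$ groups these atoms into $c$ classes, the grouping imposes $L-c$ equations and (3) imposes $c$ more. The total is $L(d+1)$ equations, one more than the number of parameters, for every $L$. The separate weights $\phi_j$ make these equations independent. The supplements turn this count into a proof.

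### 3.2 Sufficient width

**Theorem 1.** *Suppose $d,d'\ge0$, $s\ge1$ and $k=d'+s$.*

1. *Every compact metric space of dimension at most $d$ has a $k$-neighborly, and hence $(d',s)$-universal, encoder of width*
$$m=2k(d+1)=2(d+1)(d'+s).$$

2. *Let $\mathcal X\subset\mathbb R^n$ be compact and coverable by $O(r^{-d})$ balls of radius $r$ as $r\to0$. Let the GP have Lipschitz paths on $\mathcal X$ and a continuous, strictly positive definite kernel. Then **Algorithm 1** returns such an encoder with probability one.*

The radial basis function (RBF) kernel and the Matérn kernels with smoothness greater than one meet these conditions. With the RBF kernel, the encoder is infinitely differentiable.

For comparison, take the dimensions $d=5$ and $d'=15$ of one experiment in [1], with $s=1$. The bound of [8], combined with **Proposition 1**, gives width $2400$. **Theorem 1** gives $192$, and the next theorem shows that a universal encoder needs at least $96$.

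### 3.3 Necessary width

Consider the allocations of a unit budget to at most $d+1$ of $N$ options:

$$
\Sigma_{N,d}=\Big\{x\in\mathbb R_+^N:\ \sum_i x_i=1,\ \ x\text{ has at most }d+1\text{ nonzero entries}\Big\}.
$$

For $N>d$, this is a polyhedron of dimension $d$. Let $\alpha(k)$ denote the number of ones in the binary expansion of $k$.

**Theorem 2.** *Suppose $d\ge1$, $d'\ge0$, $s\ge1$ and $k=d'+s$. Let $p$ be an encoder of width $m$.*

1. *If $\mathcal X=\Sigma_{N,d}$ with $N\ge k(2d+3)+1$ and $p$ is $(d',s)$-universal, then $m\ge2k(d+1)$.*

2. *If $\mathcal X\subset\mathbb R^d$ has nonempty interior and $p$ is $(d',s)$-universal, then $m\ge k(d+1)$. If $d$ is also a power of two, then $m\ge2kd-(d-1)\alpha(k)$.*

3. *Let $\mathcal X\subset\mathbb R^d$ have nonempty interior, and let $p$ be continuously differentiable there. Suppose that for every continuous reward on $\mathcal X\times[0,1]^{d'}$ there is a continuous $g$ such that, in every context, every maximizer of $g(\theta)^\top p$ over $\mathcal X$ has regret less than $1$. Then $m\ge(d+1)(d'+1)$.*

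Thus $2(d+1)(d'+s)$ is exactly the least width that suffices for all compact $d$-dimensional decision sets. On convex bodies, the ratio of the upper and lower bounds tends to one as $k,d\to\infty$ with $d$ a power of two. Part 3 shows that the product of the two dimensions is also necessary for differentiable encoders in the unconstrained setting of [1].

### 3.4 Exact maximizers and Perles' problem

Let $D(k,d)$ be the least $m$ for which some $d$-manifold embeds in $\mathbb R^m$ so that, for any $k$ of its points, a supporting hyperplane touches it at exactly those points.

**Theorem 3.** *For all $k,d\ge1$, there is a smooth embedding $p:[0,1]^d\to\mathbb R^{3kd+2k}$ such that every nonempty set of at most $k$ points equals $\arg\max_x u^\top p(x)$ for some $u$. Consequently,*

$$
k(d+1)\le D(k,d)\le3kd+2k.
$$

The new part is the upper bound, which removes a factor of order $k$ from the bound in [8].

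## 4 Conclusion & impact

An inner-product model of finite width can represent near-optimal decisions for every continuous reward on compact sets of given finite dimensions. One decision encoder serves all tasks, and only the context network changes. In the worst case over $d$-dimensional decision sets, the required width is $2(d+1)(d'+s)$.

The results have several limitations. We do not bound the size of the network, its numerical conditioning, or the data needed to train it. The encoder (2) is built from GP paths but is not itself Gaussian. The lower bounds require success in every context and for every maximizer, with an encoder fixed before the task. They do not exclude smaller widths for a single task or for average performance, and so they are consistent with the experiments in [1]. We leave open the exact width for convex bodies and the leading constant of $D(k,d)$.

# Supplementary Materials

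## 5 Proof

We use two classical theorems. The Borsuk–Ulam theorem says that an odd continuous map $S^n\to\mathbb R^q$ has a zero if $q\le n$. The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma concerns closed subsets $C_i$ of a simplex, indexed by its vertices. If the face spanned by each vertex set $I$ lies in $\bigcup_{i\in I}C_i$, then the $C_i$ have a common point.

### 5.1 Proof of Proposition 1

The first lemma is the usual nerve construction [15]. The second is a separation argument familiar from Korovkin theory [18].

**Lemma 1.** *Let $Y$ be a compact metric space with $\dim Y\le n$, let $h:Y\to\mathbb R^q$ be continuous, and let $\delta>0$. For some $N$, there are a continuous map $\kappa:Y\to\Sigma_{N,n}$ and a linear map $T$ such that $\|T\circ\kappa-h\|_\infty<\delta$ and every fiber of $\kappa$ has diameter less than $\delta$.*

*Proof.* Choose a cover by nonempty open sets $U_1,\dots,U_N$, with each point in at most $n+1$ of them, such that each $U_i$ and each $h(U_i)$ has diameter less than $\delta$. Let $\kappa=(\kappa_i)$ be a subordinate partition of unity. Pick $y_i\in U_i$ and set $Tz=\sum_i z_ih(y_i)$. Then $T\kappa(y)$ is an average of values within $\delta$ of $h(y)$. Each fiber of $\kappa$ lies in one $U_i$. $\square$

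**Lemma 2.** *Let $p$ be $k$-neighborly, let $h:\mathcal X\to\mathbb R$ be continuous, and let $S\subseteq\mathcal X$ satisfy $1\le|S|\le k$. For every $\eta>0$, there is a function $v=u_0+u^\top p$ with $v<h$ on $\mathcal X$ and $v>h-\eta$ on $S$.*

*Proof.* Let $\mu$ be uniform on $S$, and put $b=\mu(p)$ and $c=\mu(h)$. The set

$$
C=\operatorname{conv}\{(p(x),h(x)):x\in\mathcal X\}+\big(\{0\}\times\mathbb R_+\big)
$$

is closed and convex. If $(b,t)\in C$, some finitely supported probability measure $\nu$ has $\nu(p)=b$ and $\nu(h)\le t$. Neighborliness gives $\nu=\mu$, so $t\ge c$.

Hence $(b,c-\eta')\notin C$ for $\eta'=\eta/(2k)$. Choose $(a,\beta)$ such that

$$a^\top y+\beta t>a^\top b+\beta(c-\eta')\qquad\text{for all }(y,t)\in C.$$

Evaluating at $(b,c)$ shows that $\beta>0$. The function $v=c-\eta'-a^\top(p-b)/\beta$ then satisfies $v<h$ and $\mu(h-v)=\eta'$. Thus $h-v\le k\eta'<\eta$ on $S$. $\square$

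*Proof that (c) implies (a).* Fix a task and put $\eta=\varepsilon/(5s+1)$.

We first select a small set of candidates for each context. By uniform continuity, the optimal slate value is continuous in $\theta$. Compactness of $\Theta$ therefore gives a finite set $A_0\subseteq A$ that contains, for every context, a slate of regret at most $\eta$.

There are continuous functions $h_a$, $a\in A_0$, with $|h_a-f(a;\cdot)|\le\eta$, no $d'+2$ of which agree at any context. To obtain them, apply **Lemma 1** to $(f(a;\cdot))_{a\in A_0}$ and set $h_a=(T\circ\kappa)_a+c_a$ with small constants $c_a$. A tie among $d'+2$ specified functions forces $d'+1$ differences of these constants to lie in a linear image of $\Sigma_{N,d'}$. That image is a null set in $\mathbb R^{d'+1}$, so almost every choice of constants avoids all such ties.

Let $S(\theta)$ consist of those $a\in A_0$ for which fewer than $s$ of the values $h_b(\theta)$ exceed $h_a(\theta)$. Then:

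- $|S(\theta)|\le(s-1)+(d'+1)=k$;
- $S(\theta')\subseteq S(\theta)$ for $\theta'$ near $\theta$, because strict inequalities persist;
- $S(\theta)$ contains a slate $B_\theta$ with $r_f(B_\theta;\theta)\le(2s+1)\eta$, namely one maximizing $\sum_{a\in B}h_a(\theta)$ over slates in $A_0$.

For each $\theta$, apply **Lemma 2** to $f(\cdot;\theta)$ and $S(\theta)$. The resulting function satisfies both inequalities for all nearby contexts, by compactness of $\mathcal X$ and the second property above. Both inequalities survive convex combination. A finite partition of unity on $\Theta$ therefore yields continuous $u_0(\theta)$ and $u(\theta)$ with

$$
u_0(\theta)+u(\theta)^\top p(x)\ \begin{cases}<f(x;\theta),&x\in\mathcal X,\\ >f(x;\theta)-\eta,&x\in S(\theta).\end{cases}
$$

ReLU networks are dense in the continuous functions on a compact subset of Euclidean space [19]. Choose a network $g$ with $|(g-u)^\top p|\le\eta$ everywhere. Suppressing $\theta$, every slate $B$ satisfies

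$$
\begin{aligned}
f(B)&\ge su_0+\hat f(B)-s\eta\\
&\ge su_0+\hat f(B_\theta)-r_{\hat f}(B)-s\eta\\
&\ge f(B_\theta)-r_{\hat f}(B)-3s\eta .
\end{aligned}
$$

Thus $r_f(B)\le r_{\hat f}(B)+(5s+1)\eta$, which is (1). $\square$

Statement (a) immediately implies (b).

*Proof that (b) implies (c).* Suppose $\mu\ne\nu$ violate **Definition 2**. The positive and negative parts of $\mu-\nu$ have disjoint nonempty supports $S$ and $S'$, with $|S|\le k$. The convex hulls of $p(S)$ and $p(S')$ intersect. Since $\mathcal X$ is infinite, we may enlarge $S$ to exactly $k$ points outside $S'$. Then

$$
\max_{x\in S'}u^\top p(x)\ge\min_{x\in S}u^\top p(x)\qquad\text{for every }u. \tag{4}
$$

Write $S=\{a_0,\dots,a_{d'},b_1,\dots,b_{s-1}\}$ and take $A=S\cup S'$. On a $d'$-simplex in $\Theta$ with barycentric coordinates $\theta_0,\dots,\theta_{d'}$, define

$$
f(b_j;\theta)=2,\qquad f(a_i;\theta)=\min\{(d'+1)\theta_i,1\},\qquad f(x;\theta)=0\quad(x\in S').
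$$

Extend $f$ continuously by Tietze's theorem. On the simplex, the optimal value is $2s-1$. The only slates with regret less than $1$ are $B_i=\{a_i,b_1,\dots,b_{s-1}\}$ with $\theta_i>0$.

Let $g$ be given by (b). Let $C_i$ be the closed set of contexts in the simplex where $B_i$ has maximal score. These sets satisfy the KKM condition, so all the $B_i$ have maximal score at some context.

At that context, a lowest-scoring member of $S$ belongs to some $B_i$. By (4), replacing it with a suitable member of $S'$ does not lower the score. The new slate has maximal score and regret at least $1$, a contradiction. $\square$

### 5.2 Proof of Proposition 2

Let $V$ be the span of $\sum_j\phi_j\ell_j^{2k}$ and the functions $\phi_j\ell_j^i$ with $0\le i\le2k-1$. The affine functions of $p$ are exactly the functions $v/\phi_0$ with $v\in V$.

Suppose $\mu(p)=\nu(p)$, with $\mu,\nu$ as in **Definition 2**. List the atoms of $\mu$ as $x_1,\dots,x_k$, repeating some if necessary. The function

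$$
Q=\sum_{j=0}^d\phi_j\prod_{i=1}^k\big(\ell_j-\ell_j(x_i)\big)^2
$$

belongs to $V$, because every product is a monic polynomial of degree $2k$ in $\ell_j$. Since $Q\ge0$ and $\nu(Q/\phi_0)=\mu(Q/\phi_0)=0$, it vanishes on the support of $\nu$. Hence each $\ell_j$ takes at most $k$ values on the union of the two supports.

On this union, the indicator of any one value of $\ell_j$ is a polynomial in $\ell_j$ of degree at most $k-1$. Its product with $\phi_j$ belongs to $V$. Therefore $\lambda=(\mu-\nu)/\phi_0$ satisfies (3), and so $\mu=\nu$. $\square$

### 5.3 Proof of Theorem 1

We start with a form of Bulinskaya's lemma [20].

**Lemma 3.** *Let $Y$ be a compact metric space coverable by $O(r^{-a})$ balls of radius $r$. Let $\Psi:Y\to\mathbb R^b$ be a Gaussian field with Lipschitz paths, such that $\operatorname{Cov}\Psi(y)$ is continuous in $y$ and everywhere nonsingular. If $a<b$, then almost surely $\Psi$ has no zero.*

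*Proof.* By compactness, the densities of $\Psi(y)$ are uniformly bounded. If a path has a zero and Lipschitz constant at most $M$, then $\|\Psi\|\le Mr$ at some point of a fixed $r$-net. A union bound gives probability $O(r^{b-a})$ for this event. Let $r\to0$, and then take a union over integers $M$. $\square$

**Lemma 4.** *Let $\mathcal X$ be as in part 2 of **Theorem 1**. Let $\phi_0,\ell_0,\dots,\phi_d,\ell_d$ be independent GPs, not necessarily centered, with Lipschitz paths and continuous, strictly positive definite kernels. Then the tuple is almost surely separating.*

*Proof.* Fix $L\ge1$, a rational $\delta>0$, and partitions $\pi_0,\dots,\pi_d$ of $\{1,\dots,L\}$. Let $Y$ consist of the tuples $(x_1,\dots,x_L,w)\in\mathcal X^L\times\mathbb R^L$ with

$$\|x_i-x_{i'}\|\ge\delta\ \ (i\ne i'),\qquad \|w\|=1,\qquad |w_i|\ge\delta .$$

This compact set satisfies the covering condition of **Lemma 3** with $a=L(d+1)-1$.

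For each $j$ and each block $I\in\pi_j$, give $\Psi$ the coordinates

$$
\ell_j(x_i)-\ell_j(x_{\min I})\quad(i\in I,\ i\ne\min I),\qquad\quad\sum_{i\in I}w_i\phi_j(x_i). \tag{5}
$$

There are $b=L(d+1)$ coordinates in all. The values $\ell_j(x_i)$ and $\phi_j(x_i)$ have a nonsingular joint Gaussian law, and the forms (5) in these values are linearly independent. Thus **Lemma 3** applies, and almost surely $\Psi$ has no zero.

A nonzero solution of (3), after scaling, would give a zero for one of the countably many choices of $L$, $\delta$ and the partitions. Namely, let $\pi_j$ group its atoms by the value of $\ell_j$. $\square$

*Proof of part 2.* By **Lemma 4**, almost surely $(M+\zeta_j,\ell_j)_j$ is separating for all integers $M$ simultaneously. Apply **Propositions 2** and **1**. $\square$

*Proof of part 1.* Let $E$ be the space of continuous tuples $(\phi_j,\ell_j)_{j=0}^d$ on $\mathcal X$ with all $\phi_j>0$, under the uniform norm. It is open in a Banach space, so Baire's theorem applies.

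Let $E_L\subseteq E$ consist of the tuples with the following property. Every nonzero signed measure $\lambda$ with at most $L$ atoms, at mutual distances at least $1/L$, has $\lambda(\phi_j\ell_j^i)\ne0$ for some $j$ and some $0\le i<L$.

The set $E_L$ is open. Indeed, after normalizing the coefficient vector, these measures range over a finite union of compact parameter sets. Hence $\max_{i,j}|\lambda(\phi_j\ell_j^i)|$ has a positive minimum, which stays positive under small uniform perturbations of the tuple.

The set $E_L$ is also dense. Given a tuple in $E$, use **Lemma 1** to approximate it by $T\circ\kappa$, where $\kappa:\mathcal X\to\Sigma_{N,d}$ has fibers of diameter less than $1/L$. Add small multiples of independent RBF paths to the coordinates of $T$. By **Lemma 4**, this produces separating tuples on $\Sigma_{N,d}$ arbitrarily close to $T$. Compose one with $\kappa$. For sufficiently accurate approximations, the result lies in $E$.

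For any $\lambda$ as above, $\kappa$ is injective on its atoms. So, for the composed tuple and some $j$, the image of the measure $\phi_j\lambda$ under $\ell_j$ is nonzero. This image has at most $L$ atoms. By the Vandermonde determinant, it has a nonzero moment of order less than $L$. The composed tuple therefore lies in $E_L$.

Baire's theorem now gives a tuple in $\bigcap_LE_L$. It is separating, since (3) forces every $\lambda(\phi_j\ell_j^i)$ to vanish. Apply **Propositions 2** and **1**. $\square$

### 5.4 Proof of Theorem 2

Write $P=(1,p)$. In parts 1 and 2, $p$ is $k$-neighborly by **Proposition 1**.

*Proof of part 1.* Choose disjoint blocks $I_1,\dots,I_k$ of $2d+3$ coordinates each, and a unit coordinate vector $e$ outside them. Let $W_i$ be the space of vectors supported on $I_i$ whose entries sum to zero. It has dimension $2d+2$.

For $w\in W_i$, obtain $y(w)$ by subtracting the median of its $2d+3$ entries from each of those entries. This map is continuous and odd, and vanishes only at zero. The positive and negative parts $y(w)^\pm$ each have at most $d+1$ nonzero entries.

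For a nonnegative vector $y$ with at most $d+1$ nonzero entries, put $H(y)=\|y\|_1P(y/\|y\|_1)$, with $H(0)=0$. Then

$$
F(w_1,\dots,w_k,t)=tP(e)+\sum_{i=1}^k\Big(H\big(y(w_i)^+\big)-H\big(y(w_i)^-\big)\Big)
$$

is an odd continuous map from a space of dimension $2k(d+1)+1$ to $\mathbb R^{m+1}$. If $m<2k(d+1)$, it has a zero on the unit sphere. By oddness, we may assume $t\le0$ there.

This zero is a nontrivial linear relation among values of $P$, with at most $k$ positive coefficients. The decisions involved are distinct, because their coordinate supports are disjoint. The first coordinate of $P$ shows that the positive and negative parts have equal mass. Normalizing them contradicts **Definition 2**. $\square$

*Proof of part 2.* Choose $k$ disjoint $d$-simplices in $\mathcal X$ and a further point $e$. Repeat the preceding argument with $W_i=\mathbb R^{d+1}$ and $y(w)=w$, reading normalized nonnegative vectors as barycentric coordinates in the $i$-th simplex. The domain of $F$ now has dimension $k(d+1)+1$, so $m\ge k(d+1)$.

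For the second bound, note that any $2k+1$ values of $P$ at distinct points are linearly independent. Otherwise, one sign class of a relation would have at most $k$ terms, contradicting neighborliness. Chisholm's theorem [11] states that, when $d$ is a power of two, a continuous map $\mathbb R^d\to\mathbb R^M$ sending every $r$ distinct points to independent vectors must have

$$M\ge d\,(r-\alpha(r))+\alpha(r).$$

Apply it on an open ball in $\mathcal X$, with $M=m+1$, $r=2k+1$ and $\alpha(r)=\alpha(k)+1$. $\square$

*Proof of part 3.* Here put $k=d'+1$. We first establish the following claim.

$(*)$ *Let $a_1,\dots,a_j$ be distinct interior points, with $j\le k$. For all small $\delta>0$, there is $v=u^\top P\le0$ whose zero set lies in the union of the open $\delta$-balls about the $a_i$ and meets each of them.*

Take $\delta$ small enough that the closed balls are disjoint and interior. On a $(j-1)$-simplex of contexts with barycentric coordinates $\theta_i$, set

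$$f(x;\theta)=\sum_{i=1}^j\min\{j\theta_i,1\}\,\big(1-\|x-a_i\|/\delta\big)_+,$$

and extend $f$ continuously. On the simplex, the optimal value is $1$. For the assumed $g$, every maximizer of the score therefore lies in a ball $i$ with $\theta_i>0$. Apply KKM to the closed sets of contexts having a maximizer in the $i$-th closed ball. At a common context, the score minus its maximum is the required $v$. This proves $(*)$.

Next, for $j\le k$, the interior tuples with $P(a_1),\dots,P(a_j)$ independent form an open dense set. Openness is clear, as is the case $j=1$. For the induction step, first perturb a $(j+1)$-tuple so that its points are distinct and its first $j$ images are independent. For small $\delta$, $(*)$ supplies nearby zeros $x_1,\dots,x_j$ of $v$, still with independent images, while $v(a_{j+1})<0$. So $P(a_{j+1})$ is outside their span.

Now consider

$$J(x_1,\dots,x_k,w)=\sum_{i=1}^kw_iP(x_i)$$

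for distinct interior points and positive weights. The range of its derivative is spanned by the vectors $P(x_i)$ and $\partial_lP(x_i)$, so its rank does not depend on $w$. Let $\rho$ be the maximal rank. It is attained on a nonempty open set. Choose $a=(a_1,\dots,a_k)$ in that set with the $P(a_i)$ independent.

Apply $(*)$ to obtain $v_\delta=u_\delta^\top P$ and tuples of zeros $x^\delta\to a$. These zeros are interior maxima of $v_\delta$. Hence the nonzero vector $u_\delta\in\mathbb R^{m+1}$ annihilates the range of the derivative at $x^\delta$. For small $\delta$ this range has dimension $\rho$, so $\rho\le m$.

Suppose $\rho<k(d+1)$. By the constant rank theorem, there are local coordinates near $(a,\mathbf 1)$ in which $J$ does not depend on the last coordinate. A small fixed translation in that coordinate defines a continuous map $\tau$ near $(a,\mathbf 1)$ with

$$J\circ\tau=J,\qquad \tau(a,\mathbf 1)=(a',w')\ne(a,\mathbf 1).$$

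Take the translation so small that each $a_i'$ is closer to $a_i$ than to any other $a_l$.

Write $\tau(x^\delta,\mathbf 1)=(z^\delta,w^\delta)$. Then $\sum_iw_i^\delta v_\delta(z_i^\delta)=0$, so every $z_i^\delta$ is a zero of $v_\delta$. Each therefore lies within $\delta$ of $\{a_1,\dots,a_k\}$. Letting $\delta\to0$ gives $a'=a$. Independence of the $P(a_i)$ then gives $w'=\mathbf 1$, a contradiction. Hence $m\ge\rho=k(d+1)$. $\square$

### 5.5 Proof of Theorem 3

Take independent GPs $\phi_0,\dots,\phi_d$, $\ell_0,\dots,\ell_d$ and $\omega_1,\dots,\omega_{kd}$, each with a small positive multiple of the RBF kernel. Give each $\phi_j$ mean $1$, and give $\ell_j$ the $j$-th coordinate function as its mean for $j\ge1$. The remaining processes are centered. With positive probability, all $\phi_j$ are positive on the cube and $(\ell_1,\dots,\ell_d)$ is bi-Lipschitz there.

Append the functions $\omega_l/\phi_0$ to (2). The resulting encoder $p$ has width $2k(d+1)+kd=3kd+2k$. Its affine functions are $v/\phi_0$ with $v\in V'=V+\operatorname{span}\{\omega_l\}$, where $V$ is defined in Section 5.2. For a set $S$ with $1\le|S|\le k$, let

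$$Z(S)=\{x\in[0,1]^d:\ \ell_j(x)\in\ell_j(S)\text{ for all }j\}.$$

**Lemma 5.** *Almost surely, for every such $S$, the evaluations at points of $Z(S)$ and the first partial derivatives at points of $S$ are linearly independent functionals on $V'$. In particular, $Z(S)$ is finite.*

*Proof.* A dependence is a functional $\Lambda=\sum_{i=1}^L\Lambda_i$ that vanishes on $V'$, where

$$\Lambda_i(v)=w_iv(x_i)+\xi_i^\top\nabla v(x_i).$$

Here the $x_i\in Z(S)$ are distinct, each $(w_i,\xi_i)$ is nonzero, and $\xi_i=0$ for $i>k$.

For $t\in\ell_j(S)$, Hermite interpolation gives a polynomial $h$ of degree at most $2k-1$ that equals the indicator of $t$ on $\ell_j(S)$ and has zero derivative there. Applying $\Lambda$ to $\phi_jh(\ell_j)$ yields

$$\sum_{i:\ \ell_j(x_i)=t}\Lambda_i(\phi_j)=0.$$

So the $L(d+1)$ coordinates (5) vanish for suitable partitions, with $\Lambda_i(\phi_j)$ in place of $w_i\phi_j(x_i)$. The $kd$ further coordinates $\Lambda(\omega_l)$ also vanish. After normalizing $(w,\xi)$, the parameter set has dimension at most $L(d+1)+kd-1$, which is less than the number of coordinates.

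The values and gradients of an RBF process at distinct points have a nonsingular joint law, since its spectral density is positive. Our coordinates are independent linear forms in these variables, so their covariance is nonsingular. Restrict to compact parameter sets on which the distances between the $x_i$ and the norms of the $(w_i,\xi_i)$ are bounded below. **Lemma 3** and a countable union then exclude every dependence. $\square$

Fix a realization with all the properties above, and fix $S$. By **Lemma 5**, some $v_0\in V'$ has value and gradient zero on $S$, and value $1$ on $Z(S)\setminus S$.

Choose monic polynomials $q_j$ of degree $k$ with simple zeros at the points of $\ell_j(S)$ and no other zeros on the range of $\ell_j$ over the cube. Then

$$Q=\sum_{j=0}^d\phi_j\,q_j(\ell_j)^2$$

belongs to $V$, is nonnegative, and has zero set $Z(S)$.

For $y$ near a point $x\in S$, the simple zeros and the bi-Lipschitz property give $Q(y)\ge c\|y-x\|^2$ with $c>0$, whereas $|v_0(y)|\le C\|y-x\|^2$. Near $Z(S)\setminus S$, we have $v_0>0$. Outside these neighborhoods, $Q$ has a positive lower bound. Hence, for large $M$, the function $(v_0+MQ)/\phi_0$ vanishes on $S$ and is positive elsewhere. It is affine in $p$, so $S=\arg\max_xu^\top p(x)$ for some $u$.

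Each $\ell_j$ with $j\ge1$ is a ratio of two coordinates of $p$ with positive denominator. Thus $p$ is a smooth embedding, and its restriction to the open cube proves $D(k,d)\le3kd+2k$.

Finally, suppose an embedded manifold has every $k$-point set as an exact contact set. Then it has every smaller nonempty set as one too, since adding nonnegative supporting functions intersects their zero sets. In **Definition 2**, this forces $\nu$ onto the support of $\mu$, and it makes the images of that support affinely independent. The embedding is therefore $k$-neighborly. Applying the proof of part 2 of **Theorem 2** on a closed coordinate ball gives $D(k,d)\ge k(d+1)$. $\square$
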